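\documentclass[]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\per}{per}

\title{Optimal targeting in subexponential time:\\ sparse super-modular games and bounded thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of finding a smallest set of players that, once forced to adopt an action, leads all the other players of a binary super-modular game to adopt it by best responses. For a network with $n$ players and $m$ links, and every fixed $\eta>0$, we solve this NP-hard problem exactly in deterministic time $2^{O((n+m)/(\log n)^{1/2-\eta})}$. We assume that each player either has polylogarithmically many neighbors or has a linear marginal utility with polynomially bounded integer weights. The running time is thus $2^{o(n)}$ for all such games of bounded average degree, expanders included. We also obtain time $2^{o(n)}$ on unweighted networks of any density when the thresholds are bounded, or when the network is undirected and the thresholds are within a constant of the degrees. The best general bounds we know of for these two cases were $(2-\varepsilon)^n$, with $\varepsilon$ depending on the constant. The algorithms combine a quantitative form of the recent subexponential algorithms for satisfiability, which we prove in full, with a new short certificate for the order in which the players adopt.
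\end{abstract}

\section{Introduction}

How fast can one find the fewest players whose conversion drives a game from its lowest to its highest equilibrium? Como, Durand and Fagnani \cite{CDF} formulated this targeting problem for super-modular games with binary actions, building on the contagion model of \cite{Morris}. They showed that it is NP-complete, and introduced a Markov chain whose stationary distribution concentrates on the optimal solutions as a parameter vanishes. They gave no bound on its running time, and tested it against exhaustive search on small instances. We show that on sparse networks the exact optimum can be found in time $2^{o(n)}$, where $n$ is the number of players, under mild conditions on the utilities.

For threshold dynamics the problem is also known as perfect target set selection, a relative of influence maximization \cite{Kempe}. It is hard to approximate even for bounded degrees \cite{Chen}, and it is polynomial for bounded treewidth \cite{BenZwi}. The closest earlier work concerns exact algorithms on undirected graphs. Bliznets and Sagunov \cite{BS} obtained time $(2-\varepsilon_t)^n$ when all thresholds are at most $t$, with bases $1.90345$ for $t=2$ and $1.98577$ for $t=3$. Pilipczuk and Pilipczuk \cite{PP} found a largest induced $d$-degenerate subgraph in randomized time $(2-\varepsilon_d)^n$. This was extended in \cite{BS} to all instances whose thresholds are within $d$ of the degrees.

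In October 2026, two preprints \cite{OpenAI,Anthropic} refuted the Exponential Time Hypothesis: $3$-SAT on $N$ variables can be solved in time $\exp(N(\log\log N)^{O(1)}/\sqrt{\log N})$. Further proofs and counting versions appear in \cite{MazorPass,Ring}, and applications to graph problems in \cite{Kundu,CJZ}. These results do not apply directly to targeting. A proposed set of players has to be checked by running a cascade, which may last a linear number of rounds. The natural formula records the time at which each player adopts, and so has about $n\log n$ variables. On this formula the new bound is worse than exhaustive search, even for bounded degrees.

Our main contribution is a way of certifying the order of adoption with only $(\log n)^{\eta}$ bits per link on average, for any fixed $\eta>0$. We guess the adoption times of a few players. Where the network expands, the relevant digits of a player's time can be borrowed from one of these players nearby. Where it does not, a whole cluster of players can be eliminated at the price of a few constraints on its boundary. A bounded number of repetitions leaves so few players that all their times can be guessed. This gives our result for sparse games (Theorem \ref{th:sparse}), which also covers subsidies to the players, a kind of intervention that \cite{CDF} leaves for future work. Two sampling arguments then replace the bounds $(2-\varepsilon_t)^n$ and $(2-\varepsilon_d)^n$ above by $2^{o(n)}$ (Theorem \ref{th:dense}). The results are asymptotic, and we make no claim about practical running times.

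Several tools come from elsewhere. Lemma \ref{lemma:tables} is a version of the result behind \cite{OpenAI,Anthropic}; compare \cite[Theorem 1]{Ring}. We claim no novelty for it. We include a proof because we need an explicit rate for constraints of very large arity. It uses the interpolation idea of \cite{AW} and the low-rank permanent expansion of \cite{Barvinok}. Classifying links by the first digit in which two times differ goes back to \cite{Valiant}. The clusters are built by ball growing \cite{Awerbuch}, iterated in the spirit of \cite{AKPW}. The two sampling arguments are modeled on \cite{KKT} and on graph containers \cite{KW}.

Section \ref{sec:model} defines the problem and states the results. Section \ref{sec:messages} gives an algorithm for optimization problems whose solutions can be verified by short messages. Section \ref{sec:order}, the core of the paper, constructs such messages for an order. Section \ref{sec:games} applies them to games, and Section \ref{sec:conclusion} concludes.

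Throughout, $\log$ is the binary logarithm and $\log^a n=(\log n)^a$. We fix constants $c\ge3$ and $0<\eta<1/2$. Implicit constants, including those in the word ``polylogarithmic'', may depend on them, and instances are assumed large in terms of them. All algorithms are deterministic.

\section{Problem formulation and main results}\label{sec:model}

Each player $i$ in $\V=\{1,\dots,n\}$ chooses an action in $\{0,1\}$. Her utility depends on her own action and on those of a set $\N_i\subseteq\V\setminus\{i\}$ of neighbors. The network may be directed, and it has $m=\sum_i|\N_i|$ links. For $\mc P\subseteq\N_i$, let $\partial_i(\mc P)$ be the gain of player $i$ from switching from $0$ to $1$ when her neighbors playing $1$ are those in $\mc P$. The game is \emph{super-modular} if every $\partial_i$ is non-decreasing.

\begin{definition}
A set $\mc S\subseteq\V$ is a \emph{sufficient control set} if the other players can be listed as $i_1,i_2,\dots$ in such a way that
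$$\partial_{i_k}\big(\N_{i_k}\cap(\mc S\cup\{i_1,\dots,i_{k-1}\})\big)\ge0\qquad\text{for all }k\,.$$
It is \emph{optimal} if it has minimum cardinality.
\end{definition}

By \cite[Lemma 1]{CDF}, allowing players to switch back along the way defines the same sets in a super-modular game.

\begin{assumption}\label{ass}
The game is super-modular and the functions $\partial_i$ can be evaluated in polynomial time. Each player $i$ either has at most $\log^c n$ neighbors or is \emph{linear}, meaning that $\partial_i(\mc P)=\sum_{j\in\mc P}a_{ij}-b_i$ for given integers $0\le a_{ij}\le n^c$ and a given rational $b_i$.
\end{assumption}

This includes the network coordination games of \cite{CDF} with polynomially bounded integer weights, and in particular the majority game on every graph.

\begin{theorem}\label{th:sparse}
Under Assumption \ref{ass}, an optimal sufficient control set can be found in time
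$$2^{O\left((n+m)/\log^{1/2-\eta}n\right)}\,.$$
If moreover the values of the $\partial_i$ are integers in $[-n^c,n^c]$, then within the same time one can find subsidies $s_i\ge0$ of minimum sum such that $\emptyset$ is a sufficient control set for the gains $\partial_i+s_i$.
\end{theorem}

The second problem is known, for threshold dynamics, as targeting with partial incentives \cite{Cordasco}. Our next result places no restriction on the number of links. An \emph{unweighted threshold game} has $\partial_i(\mc P)=|\mc P|-t_i$ for integers $t_i\ge0$.

\begin{theorem}\label{th:dense}
In an unweighted threshold game, an optimal sufficient control set can be found
\begin{enumerate}
\item[(i)] in time $2^{O(tn/\log^{1/2-\eta}n)}$ on any directed network, if $t\ge1$ and $t_i\le t$ for all $i$;
\item[(ii)] in time $2^{O(n/\log^{1/7}n)}$ on any undirected network, if $d$ is a fixed constant and $t_i\ge|\N_i|-d$ for all $i$.
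\end{enumerate}
\end{theorem}

Taking $t_i=\max\{0,|\N_i|-d\}$ in (ii) finds a largest induced $d$-degenerate subgraph of any graph in time $2^{o(n)}$. Taking $t_i=|\N_i|$ in Theorem \ref{th:sparse} finds a minimum feedback vertex set of a directed graph with $O(n)$ links in time $2^{o(n)}$.

\begin{remark}
The reduction in \cite{CDF} turns a $3$-SAT formula into a majority game of linear size. Thus a power of the logarithm larger than $1/2$ in Theorem \ref{th:sparse} would improve the quoted bound for $3$-SAT on formulas with linearly many clauses.

Super-modularity alone does not suffice. On the complete network, let $k=\lfloor n/2\rfloor$ and $\partial_i(\mc P)=|\mc P|-k-1$, so that the optimum is $k+1$. For any set $\mc T$ of $k$ players, raising $\partial_i(\mc T)$ to $0$ for all $i\notin\mc T$ preserves super-modularity and lowers the optimum to $k$. A deterministic algorithm that only evaluates gains therefore needs $\binom nk$ evaluations.
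\end{remark}

We will optimize over orders instead of sets. Given a linear order of $\V$, let $\mc E_i$ denote the set of neighbors of $i$ that precede her.

\begin{lemma}\label{lemma:order}
In a super-modular game, the two problems of Theorem \ref{th:sparse} amount to minimizing
\begin{equation}\label{eq:order}
\sum_{i\in\V}g\big(\partial_i(\mc E_i)\big)
\end{equation}
over all orders. Here $g(x)$ is the indicator of $x<0$ for control sets, and $g(x)=\max\{0,-x\}$ for subsidies.
\end{lemma}
\begin{proof}
Given a sufficient control set $\mc S$, put it first, followed by $i_1,i_2,\dots$. Then \eqref{eq:order} is at most $|\mc S|$. Conversely, given an order, the set $\{i:\partial_i(\mc E_i)<0\}$ is sufficient, since by monotonicity the other players can switch in that order. Finally, subsidies let all players switch in a given order exactly when $s_i\ge-\partial_i(\mc E_i)$ for all $i$.
\end{proof}

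\section{Optimization with short messages}\label{sec:messages}

Let $\mc H$ be an undirected graph on $N$ nodes with degrees at most $\Delta$, where $\Delta\ge1$. A \emph{message} $\mu$ consists of a walk in $\mc H$ with $\ell\ge0$ steps and a string of $b\ge0$ bits. It is sent by the first node of the walk and received by the last one. The intermediate nodes play no role. Its \emph{weight} is
$$w(\mu)=\ell\lceil\log (2\Delta)\rceil+2b+2\,,$$
and the weight of a set of messages is the sum of their weights. The sum of $2^{-w(\mu)}$ over all messages with a given sender is at most $\sum_{\ell,b}2^{-\ell-b-2}=1$, and the same holds for a given receiver. Also, the number of subsets of weight at most $x$ of a family $\mc M$ of messages is at most
\begin{equation}\label{eq:kraft}
2^x\prod_{\mu\in\mc M}\big(1+2^{-w(\mu)}\big)\le2^{x+\omega(\mc M)}\,,\qquad\omega(\mc M)=2\sum_{\mu\in\mc M}2^{-w(\mu)}\,.
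\end{equation}

In a set of messages, the \emph{view} of a node consists of the messages it sends or receives. A \emph{transcript} is a set of messages in which every view has weight at most $B=N^{1/100}$. Suppose that each node assigns to its view a price in $\{0,1,\dots,\lfloor N^c\rfloor\}\cup\{\infty\}$, computable in time $2^{\sqrt N}$. The price of a transcript is the sum of these prices.

\begin{proposition}\label{prop:messages}
Given $\ov w\ge N$, one can compute in time $2^{O(\ov w(\log\log N)^3/\sqrt{\log N})}$ a value that is at least the minimum price of a transcript, and at most the minimum price of a transcript of weight at most $\ov w$.
\end{proposition}

We derive this from a counting lemma. Call the $K=2^\kappa$ points of $\mathbb F_2^\kappa$ \emph{sites}. For every ordered pair $(a,b)$ of sites, possibly equal, take $M\ge1$ \emph{wires} with tail $a$ and head $b$. There are $L=MK^2$ wires. Each site $a$ has a function $F_a(X,Y)\in\{0,1\}$ of two sets of wires. It depends only on the wires of $X$ with tail $a$ and the wires of $Y$ with head $a$, and it is given as a table.

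\begin{lemma}\label{lemma:tables}
The number $Z=\sum_X\prod_aF_a(X,X)$ can be computed in time $2^{O(L\log^3\kappa/\sqrt\kappa)}$.
\end{lemma}
\begin{proof}
For an $L\times L$ matrix $A$ indexed by the wires, put
$$Z(A)=\sum_{X,Y}\per A[X,Y]\prod_aF_a(X,Y)\,.$$
The permanent of a non-square submatrix is taken to be $0$, and that of the empty one to be $1$. Then $Z=Z(I)$. We regard row $e$ as located at the tail of $e$, and column $f$ as located at the head of $f$.

\emph{Step 1: a decomposition of $I$.} Let $\lambda=\lceil\sqrt{\kappa\ln\kappa}\rceil$. For a site $z$, let $T_z$ be the real $K\times K$ permutation matrix of the translation $a\mapsto a+z$, and let
$$Q_z=\sum_{i:\,z_i=1}(T_0-T_{\delta_i})/2\,,$$
where $\delta_i$ is the $i$th unit vector. The character $a\mapsto(-1)^{a\cdot y}$ is an eigenvector of $Q_z$ with eigenvalue $\xi=|\{i:y_i=z_i=1\}|$, and of $T_z$ with eigenvalue $(-1)^\xi$. Let $|z|$ be the Hamming weight of $z$. Choose a rational polynomial $q_z$ of degree at most $2\lambda$ with $q_z(\xi)=(-1)^\xi$ for all integers $\xi$ within $\lambda$ of $|z|/2$. By Hoeffding's inequality for a uniform $y$, the rank of $T_z-q_z(Q_z)$ is at most $2e^{-2\lambda^2/\kappa}K\le2K/\kappa^2$. The entries of $q_z(Q_z)$ vanish for sites at Hamming distance more than $2\lambda$, since those of $Q_z$ vanish at distance more than $1$.

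Partition the wires into classes, each containing, for some fixed $z$, one wire from $a$ to $a+z$ for every $a$. If rows and columns are indexed by their locations, the block of $I$ on such a class is $T_z$. Decomposing every block gives
$$I=R+S\,,$$
where $R$ has rank $\rho\le2L/\kappa^2$, and $S_{ef}=0$ unless row $e$ and column $f$ are located at distance at most $2\lambda$.

\emph{Step 2: interpolation.} Let $\ell=\lceil\log\kappa\rceil$, and fix $k=\lfloor\kappa/\ell\rfloor$ disjoint groups of $\ell$ coordinates. Let $J(e,f)\subseteq\{1,\dots,k\}$ be the set of groups on which the locations of row $e$ and column $f$ differ. Define
$$S(x)_{ef}=S_{ef}\prod_{j\in J(e,f)}(1-x/j)\,.$$
The polynomial $Z(R+S(x))$ has degree at most $2\lambda L$ and takes the value $Z$ at $x=0$. With $\nu=\lfloor2\lambda L/k\rfloor+1$, it is determined by its residues modulo $(x-j)^\nu$ for $j=1,\dots,k$.

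\emph{Step 3: computing a residue.} Fix $j$. The coordinates in group $j$ split the sites into $2^\ell$ regions, each containing $L/2^\ell$ rows and as many columns. Write $S(x)=D+C$, where $D$ retains the entries whose row and column lie in the same region. Every entry of $C$ is divisible by $x-j$. We have
$$\per(C+D+R)[X,Y]=\sum\per C[X_0,Y_0]\,\per D[X_1,Y_1]\,\per R[X_2,Y_2]\,,$$
summed over the ordered partitions $(X_0,X_1,X_2)$ of $X$ and $(Y_0,Y_1,Y_2)$ of $Y$. Modulo $(x-j)^\nu$, only the terms with $|X_0|=|Y_0|<\nu$ remain.

Write $R_{ef}=\sum_{i=1}^\rho U_{ei}V_{fi}$, and introduce the linear forms $U_e=\sum_iU_{ei}u_i$ and $V_f=\sum_iV_{fi}v_i$ in indeterminates $u_i,v_i$. Let $\langle\cdot\rangle$ be the linear functional that maps $u^\alpha v^\beta$ to $\alpha_1!\cdots\alpha_\rho!$ if $\alpha=\beta$, and to $0$ otherwise. Then
$$\per R[X_2,Y_2]=\Big\langle\prod_{e\in X_2}U_e\prod_{f\in Y_2}V_f\Big\rangle\,.$$
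Indeed, if $X_2$ and $Y_2$ are colored with $\rho$ colors, with multiplicities $\alpha$ and $\beta$, then $\langle u^\alpha v^\beta\rangle$ counts the color-preserving bijections between them. Since $D$ is block diagonal, it follows that
\begin{equation}\label{eq:residue}
Z(R+S(x))\equiv\sum_{|X_0|=|Y_0|<\nu}\per C[X_0,Y_0]\,\Big\langle\prod_{\text{regions }\mc R}G_{\mc R}\Big\rangle\pmod{(x-j)^\nu}\,,
\end{equation}
where
$$G_{\mc R}=\sum\per D[X_1,Y_1]\prod_{e\in X_2}U_e\prod_{f\in Y_2}V_f\prod_{a\in\mc R}F_a(X_0\cup X_1\cup X_2,\,Y_0\cup Y_1\cup Y_2)\,.$$
In the last sum, $X_1,X_2$ range over disjoint sets of rows located in $\mc R$ and outside $X_0$, and $Y_1,Y_2$ range likewise over columns.

Since $\nu/L=O(\log^{3/2}\kappa/\sqrt\kappa)$, the sum in \eqref{eq:residue} has $2^{O(L\log^{5/2}\kappa/\sqrt\kappa)}$ terms. Each $G_{\mc R}$ is a sum of at most $9^{L/\kappa}$ terms. The permanents have order at most $\max\{\nu,L/\kappa\}$, and one of order $i$ takes $2^{O(i)}$ operations. Every polynomial that arises has at most $\binom{L+\rho}{\rho}^2=2^{O(L/\kappa)}$ monomials in $u,v$. Finally, $S,U,V$ are obtained by interpolation and Gaussian elimination, so after clearing denominators all numbers have $L^{O(1)}$ bits. Multiplying these bounds proves the lemma.
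\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:messages}]
Only messages of weight at most $B$ matter. Let $\kappa=\lfloor(\log N)/30\rfloor$, $K=2^\kappa$ and $M=\lceil6\ov w/K^2\rceil$, so that $L\le7\ov w$. Split the nodes into at most $2\sqrt N$ batches of size at most $\sqrt N$. Enumerate all placements of the batches on the sites with at most $2N/K$ nodes per site. Also enumerate all assignments of an integer budget in $[0,N^{c+1}]$ to each site. There are $2^{O(\sqrt N\log N)}$ choices.

For sites $a\ne b$, let $\mc M_{ab}$ be the family of messages from nodes at $a$ to nodes at $b$. Call a subset of $\mc M_{ab}$ \emph{admissible} if its weight is at most $M-\omega(\mc M_{ab})$. By \eqref{eq:kraft}, the admissible subsets can be encoded injectively as sets of wires from $a$ to $b$. Let $F_a=1$ when both of the following hold:
\begin{itemize}
\item the wires between $a$ and each other site, in each direction, encode an admissible set;
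\item these sets can be completed by messages internal to $a$ so that all views at $a$ have weight at most $B$, and their total price is within the budget of $a$.
\end{itemize}
The admissible sets can be listed in time $2^{O(MB)}$, and there are $2^{O(NB/K)}$ tuples of views at a site. Hence the tables can be built in time $2^{O(\ov w/N^{1/50})}$. Apply Lemma \ref{lemma:tables} to every choice, and return the least total budget for which $Z>0$, or $\infty$ if there is none. If $Z>0$, there is a transcript whose price is within the total budget. This proves the lower bound on the returned value.

For the upper bound, take a transcript of weight at most $\ov w$ and finite price. Charge every possible message $2\cdot2^{-w(\mu)}$, and charge a further $w(\mu)$ to those in the transcript. The total charge is at most $3\ov w$. The messages with an end in a given batch have charge at most $\sqrt N(B+4)$. Place the batches independently and uniformly. For $a\ne b$, the charge of $\mc M_{ab}$ has mean at most $3\ov w/K^2$. Its variance is at most $6\ov w\sqrt N(B+4)$, since messages whose ends share no batch are placed independently. By Chebyshev's inequality, the probability that some $\mc M_{ab}$ has charge above $M$ is $O(K^6B\sqrt N/\ov w)=o(1)$. Likewise, the probability that some site gets more than $2N/K$ nodes is $O(K^3/\sqrt N)=o(1)$. Thus, for some enumerated placement, the transcript meets every $\mc M_{ab}$ in an admissible set. With its prices at the sites as budgets, we get $Z>0$.
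\end{proof}

\section{A short certificate for the order of adoption}\label{sec:order}

In this section we solve the following problem, to which all our applications reduce.

\begin{definition}
A \emph{scheduling instance} has $N$ nodes and a set of \emph{times} $\{0,1\}^h$, ordered lexicographically, where $h\le c\log N$. Some nodes have prescribed times. Each node $v$ has
\begin{itemize}
\item a list $\mc L_v$ of at most $\log^cN$ other nodes;
\item a capacity $k_v\ge0$, where $\sum_vk_v\le N$;
\item a cost function $f_v$ on the subsets of $\mc L_v$, computable in time polynomial in $N$, with values in $\{0,1,\dots,\lfloor N^c\rfloor\}\cup\{\infty\}$.
\end{itemize}
A \emph{schedule} gives each node a time $\sigma(v)$, respecting the prescribed ones, and a set $\mc P_v\subseteq\mc L_v$ of at most $k_v$ nodes, such that $\sigma(u)<\sigma(v)$ for all $u$ in $\mc P_v$. Its cost is $\sum_vf_v(\mc P_v)$.
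\end{definition}

\begin{theorem}\label{th:schedule}
The minimum cost of a schedule and, if it is finite, the times of an optimal schedule can be computed in time $2^{O(N/\log^{1/2-\eta}N)}$.
\end{theorem}

It suffices to compute the minimum cost, since the times can then be prescribed one after another. We first reduce the degrees. At most $N/\log^2N$ nodes appear in more than $\log^{c+2}N$ lists. Enumerate their times, in $2^{O(N/\log N)}$ ways, and treat these as prescribed. In the lists, replace each such node by copies that appear in at most $\log^{c+2}N$ lists each. A copy has the same prescribed time as the original, an empty list, and zero capacity and cost. This adds $o(N)$ nodes. We may therefore assume that the graph $\mc H$ joining each $v$ to the members of $\mc L_v$ has degrees at most a polylogarithmic $\Delta$. Distances below are measured in $\mc H$.

\subsection{Relations and rewritings}

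Some nodes, including all those with prescribed times, will be \emph{anchors}, whose times are fixed. A \emph{timing} is an assignment of times to all nodes that respects the anchors. We use two kinds of \emph{relations} on timings.
\begin{itemize}
\item An \emph{agreement} $E(u,v,j)$, of \emph{depth} $j$ in $\{0,\dots,h\}$, says that the times of $u$ and $v$ have the same first $j$ digits.
\item A \emph{pin} at $u$ is a set of \emph{entries} $(j,b)$, each saying that digit $j$ of the time of $u$ equals $b$.
\end{itemize}
Observe that $\sigma(u)<\sigma(v)$ if and only if, for some $j$, $\sigma$ satisfies
\begin{equation}\label{eq:three}
E(u,v,j-1)\,,\qquad\text{the pin }\{(j,0)\}\text{ at }u\,,\qquad\text{the pin }\{(j,1)\}\text{ at }v\,.
\end{equation}
A \emph{system} is a multiset of relations. The \emph{load} of a node is the number of relations in which it occurs, plus the number of entries in its pins.

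\begin{definition}\label{def:rewriting}
A \emph{rewriting} of a system $\Phi$ assigns each of its relations to a node. For each node $z$, with $\Phi_z$ the relations assigned to it, the rewriting specifies a set $\Psi_z$ of relations and a set $\mc I_z$ of \emph{inner} nodes. These are non-anchors occurring in $\Phi_z$. It is required that
\begin{enumerate}
\item[(a)] no node of $\mc I_z$ occurs in $\Phi_{z'}$ for $z'\ne z$;
\item[(b)] every timing satisfying $\Psi_z$ can be changed on $\mc I_z$ so as to satisfy $\Phi_z$.
\end{enumerate}
The \emph{result} is the multiset union of the $\Psi_z$. The \emph{radius} is the largest distance between a node $z$ and a node occurring in $\Phi_z$ or $\Psi_z$. The \emph{width} is the largest number of relations and entries in a pair $\Phi_z,\Psi_z$.
\end{definition}

\begin{lemma}\label{lemma:sound}
If the result of a rewriting of $\Phi$ is satisfied by some timing, then so is $\Phi$.
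\end{lemma}
\begin{proof}
Take a timing satisfying the result, and make the changes given by (b) for all $z$ at once. By (a), the sets $\mc I_z$ are disjoint, and the change on $\mc I_z$ affects no relation outside $\Phi_z$.
\end{proof}

Now fix a reference timing $\sigma$. A system has \emph{type} $(p,R,\Lambda)$ if
\begin{itemize}
\item it is satisfied by $\sigma$, and has at most $p$ relations and at most $2N$ entries;
\item the two nodes of each agreement are at distance at most $R$;
\item every non-anchor has load at most $\Lambda$, and every relation contains a node of load at most $\Lambda$.
\end{itemize}
The next lemma is the key step. With our choice of parameters, it divides $p$ by almost the same factor as it multiplies $R$.

\begin{lemma}\label{lemma:shrink}
Let $\Phi$ have type $(p,R,\Lambda)$ with $\Lambda\ge1$. Let $r\ge2$ and $1\le s\le N$ be integers, and put $\varphi=(s\Lambda)^{1/(r-1)}-1$. One can turn $O(N\log N/s)$ nodes of $\Phi$ into anchors, with the times given by $\sigma$, so that there are two successive rewritings with the following properties.
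\begin{enumerate}
\item[(i)] Both have radius at most $3rR$ and width $O(s\Lambda)$.
\item[(ii)] The first result has at most $2p$ relations and $2N$ entries, and its non-anchors have load at most $\Lambda$.
\item[(iii)] The second result has type $(7\varphi p,\,3rR,\,(s+5)\Lambda)$. All its nodes occur in $\Phi$, and none of them is inner in either rewriting.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{New anchors.} Call an agreement of $\Phi$ \emph{free} if it contains none of the present anchors. Let $\mc B(u,j)$ be the set of nodes reachable from $u$ along at most $r$ free agreements of depth at least $j$. Under $\sigma$, all these nodes have the same first $j$ digits. There are at most $N(h+1)$ such sets. A greedy choice therefore gives $O(N\log N/s)$ nodes of $\Phi$ that meet every $\mc B(u,j)$ with more than $s$ elements. These are the new anchors.

\emph{First rewriting.} Assign each relation to one of its nodes of load at most $\Lambda$, and use no inner nodes. If $E(u,v,j)$ is free and $\mc B(u,j)\cup\mc B(v,j)$ contains a new anchor $a$, replace it by $E(u,a,j)$ and $E(v,a,j)$. These hold for $\sigma$ and imply $E(u,v,j)$. Keep all other relations. Then discard the relations containing only anchors, which hold for every timing. The result $\Phi'$ satisfies (ii). The radius, and the distance between the nodes of each agreement of $\Phi'$, are at most $(r+1)R$. The width is $O(\Lambda)$.

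\emph{Clusters.} Let $\Gamma$ be the multigraph whose nodes are the non-anchors of $\Phi'$ and whose edges are the agreements between them. Each edge $E(u,v,j)$ is a free agreement that was not replaced, so $|\mc B(u,j)|\le s$.

As long as $\Gamma$ has an edge, choose one, $E(u,v,j)$, of \emph{minimum depth}. Let $\mc U_i$ be the ball of radius $i$ around $u$ in the current $\Gamma$, and let $e_i$ be the number of edges inside it. Minimality gives $\mc U_r\subseteq\mc B(u,j)$, and so
$$1\le e_1\le\dots\le e_r\le s\Lambda\,.$$
Hence $e_{i+1}\le(1+\varphi)e_i$ for some $1\le i<r$, and at most $\varphi e_i$ edges leave $\mc U_i$. Declare $\mc U_i$ a cluster with center $u$, call the edges leaving it \emph{cut}, and delete it from $\Gamma$. When no edge remains, make each remaining node a cluster by itself.

Every cluster has at most $s$ nodes, all within distance $(r-1)R$ of its center. At most $\varphi p$ edges are cut. Call their ends \emph{terminals}; there are at most $2\varphi p$ of them.

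\emph{Second rewriting.} Let $\mc C$ be a cluster with center $z$. Assign to $z$ all relations of $\Phi'$ whose non-anchors lie in $\mc C$. Assign each cut edge to the center of one of its two clusters. Let $\mc I_z$ be the set of non-terminals of $\mc C$, so that (a) holds. Write $u\sim_jv$ if $\sigma(u)$ and $\sigma(v)$ have the same first $j$ digits. The \emph{full agreement} of $u$ and $v$ is $E(u,v,j)$ with the largest such $j$. Let $\Psi_z$ consist of:
\begin{enumerate}
\item the cut edges assigned to $z$;
\item the full agreements of consecutive terminals of $\mc C$, when these are sorted by $\sigma$;
\item if anchors occur in $\Phi_z$, the full agreement of each terminal $y$ of $\mc C$ with one such anchor $a_y$, chosen to maximize the depth;
\item for each entry $(j,b)$ at a node $u$ of $\mc C$, a copy of that entry at one terminal $y$ of $\mc C$ with $y\sim_ju$, if there is one. The entries copied to the same terminal form a single pin.
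\end{enumerate}
All these relations hold for $\sigma$.

To check (b), let $\tau$ satisfy $\Psi_z$, and use subscripts for digits. If two terminals of $\mc C$ satisfy $y\sim_jy'$, then all terminals sorted between them share the same $j$ digits under $\sigma$. Item 2 then gives $\tau_j(y)=\tau_j(y')$. We can therefore define, for $u$ in $\mc C$,
$$\tau'_j(u)=\begin{cases}\tau_j(y)&\text{if }u\sim_jy\text{ for a terminal }y\text{ of }\mc C\,,\\ \sigma_j(u)&\text{otherwise}\,,\end{cases}$$
and put $\tau'=\tau$ outside $\mc C$. This changes $\tau$ only on $\mc I_z$, so the cut edges assigned to $z$ still hold. Three kinds of relations remain in $\Phi_z$.
\begin{itemize}
\item For $E(u,v,k)$ inside $\mc C$ and $j\le k$, we have $u\sim_jv$, so $\tau'_j(u)=\tau'_j(v)$.
\item For $E(u,a,k)$ with $a$ an anchor and $j\le k$, we need $\tau'_j(u)=\sigma_j(a)$. This is immediate in the second case of the definition. In the first case $y\sim_ju\sim_ja$, so $y\sim_ja_y$ by the choice of $a_y$. Item 3 gives $\tau_j(y)=\sigma_j(a_y)=\sigma_j(a)$.
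\item An entry $(j,b)$ at $u$ holds by item 4 in the first case, and because $\sigma$ satisfies it in the second.
\end{itemize}
This proves (b).

The result consists of the cut edges and at most three further relations per terminal, hence of at most $7\varphi p$ relations. The number of entries has not increased. The radius, and the distance between the nodes of any agreement, are at most $2(r-1)R+(r+1)R\le3rR$. The width is $O(s\Lambda)$. Each relation of the result contains a terminal, and its non-anchors are all terminals. A terminal occurs in at most $\Lambda+4$ relations and has at most $s\Lambda$ entries. This proves (i) and (iii).
\end{proof}

\subsection{Proof of Theorem \ref{th:schedule}}

Set
$$r=\lceil\log^{\eta/2}N\rceil\,,\qquad s=\lceil\log^4N\rceil\,,\qquad T=\lceil8/\eta\rceil\,,\qquad\ov w=N\log^{2\eta/3}N\,.$$
The algorithm enumerates all choices of $O(N/\log^3N)$ anchors beyond the prescribed nodes, together with their times. There are $2^{O(N/\log^2N)}$ choices. For each one it applies Proposition \ref{prop:messages} with the prices defined below, and it returns the least value obtained. This takes the time claimed.

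\emph{Prices.} A well-formed message carries a tag in $\{1,\dots,2T+1\}$ and either a relation or a one-bit \emph{notice}, reading ``inner'' or ``outer''. The nodes of a relation are named by walks from the receiver, so both ends can decode it. The price of a node $z$ is infinite unless all messages in its view are well formed and the following conditions hold.
\begin{enumerate}
\item[(P1)] For some $\mc P_z\subseteq\mc L_z$ with $|\mc P_z|\le k_z$, the relations that $z$ sends with tag $1$ consist of one triple \eqref{eq:three}, with $v=z$, for each $u$ in $\mc P_z$.
\item[(P2)] For each tag $i$, let $\Phi_z$ be the relations that $z$ receives with tag $i$, and $\Psi_z$ those it sends with tag $i+1$. With tag $i$, the node $z$ sends one notice to each non-anchor occurring in $\Phi_z$, and no other notices. Condition (b) of Definition \ref{def:rewriting} holds, where $\mc I_z$ is the set of nodes to which it sends ``inner''.
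\item[(P3)] If $z$ receives an ``inner'' notice, it receives no other notice with that tag.
\end{enumerate}
In that case the price is $f_z(\mc P_z)$. A view mentions $O(B)$ nodes, so exhaustive search checks the conditions in time $2^{O(hB)}\le2^{\sqrt N}$.

\emph{Every transcript of finite price gives a schedule.} By (P2) and (P3), the relations with tag $i+1$ are the result of a rewriting of those with tag $i$, up to repetitions. There are none with tag $2T+2$. By Lemma \ref{lemma:sound}, some timing satisfies all relations with tag $1$. By (P1), this timing and the sets $\mc P_z$ form a schedule whose cost is the price of the transcript.

\emph{Every schedule gives a light transcript.} Take a schedule $(\sigma,(\mc P_v))$ of finite cost, and start with the prescribed nodes as anchors. Let each $v$ create the set of relations \eqref{eq:three} satisfied by $\sigma$ for the nodes $u$ in $\mc P_v$. Together these form a system $\Phi^0$ of type $(3N,1,6\Delta)$. Apply Lemma \ref{lemma:shrink} $T$ times, obtaining systems $\Phi^i$ of type $(p_i,R_i,\Lambda_i)$. Since $T$ is constant, every $\Lambda_i$ is polylogarithmic. Thus $\varphi=O(\log\log N/r)$ at every stage, and for a constant $C$ we may take
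\begin{equation}\label{eq:growth}
p_i=3N\Big(\frac{C\log\log N}{r}\Big)^i\,,\qquad R_i=(3r)^i\,.
\end{equation}
As $r^T\ge\log^4N$, we have $p_T\le N/\log^3N$. Make all nodes of $\Phi^T$ anchors. A last rewriting assigns each relation to one of its nodes of load at most $\Lambda_T$, and discards it.

We have added $O(N/\log^3N)$ anchors in all. An inner node disappears from the system, so it never becomes an anchor later. All $2T+1$ rewritings therefore remain valid for the final set of anchors, which is one of those enumerated.

For each rewriting, use its index as the tag. Send every relation from the node that created it to the node to which it is assigned, and send the notices required by (P2). Use shortest walks throughout. Conditions (P1)--(P3) hold, and the total price is the cost of the schedule.

It remains to bound the weights. The two rewritings from $\Phi^i$ to $\Phi^{i+1}$ use $O(p_i)$ messages, containing $O(N)$ entries altogether. By the bounds on the radii, all walks that they follow or name have length $O(R_{i+1})$. A step of a walk, a depth, and an entry each take $O(\log\log N)$ bits. By \eqref{eq:growth}, these messages have total weight
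$$O\big((p_iR_{i+1}+N)\log\log N\big)=O\big(Nr(\log\log N)^{T+1}\big)\,.$$
The last rewriting obeys the same bound, so the total weight is at most $\ov w$.

Finally, every message has polylogarithmic weight. By the bounds on the widths, each node sends polylogarithmically many messages and receives polylogarithmically many relations. Only non-anchors receive notices, at most $\Lambda_T$ per tag. Every view thus has weight at most $B$, and the messages form a transcript. By Proposition \ref{prop:messages}, the algorithm returns exactly the minimum cost. \qed

\section{Computing optimal control sets}\label{sec:games}

\subsection{Sparse networks}

\begin{proof}[Proof of Theorem \ref{th:sparse}]
By Lemma \ref{lemma:order}, we must minimize \eqref{eq:order}, where $g$ is non-increasing. We build scheduling instances with $h=\lceil\log n\rceil$. A player $i$ with at most $\log^cn$ neighbors becomes a node with list $\N_i$, capacity $|\N_i|$ and cost $g(\partial_i(\mc P))$.

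Every other player $i$ is linear. Split her neighbors into as few chunks of size at most $\log^cn$ as possible. There are $O(m/\log^cn)$ chunks overall. Enumerate a time for each such player, and an integer $y_{\mc K}$ in $[0,n^{c+1}]$ for each chunk $\mc K$. There are $2^{O(m/\log^2n)}$ choices. The player becomes a node with that prescribed time, an empty list, capacity $0$ and cost $g(\sum_{\mc K}y_{\mc K}-b_i)$, where the sum is over her chunks. Each of her chunks becomes a node with the same prescribed time, list $\mc K$ and capacity $|\mc K|$. Its cost is $0$ if $\sum_{j\in\mc P}a_{ij}\ge y_{\mc K}$, and $\infty$ otherwise. Add idle nodes to reach $N=n+m$.

Given a schedule of finite cost, sort the players by time, breaking ties arbitrarily. By monotonicity, \eqref{eq:order} is at most the cost of the schedule. Conversely, any order gives a schedule of cost \eqref{eq:order} in one of the instances: use the positions as times and put $y_{\mc K}=\sum_{j\in\mc K\cap\mc E_i}a_{ij}$. The result follows from Theorem \ref{th:schedule}.
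\end{proof}

\subsection{Bounded thresholds}

If all thresholds are at most $t$, each player needs only $t$ earlier neighbors, but she may have up to $n-1$ to choose from. The following lemma shortens her list.

\begin{lemma}\label{lemma:shortlist}
Let $t\le\log n$. For any directed network, one can generate in time $2^{O(n/\log n)}$ a collection of families $(\mc L_i)_{i\in\V}$, with $\mc L_i\subseteq\N_i$ and $|\mc L_i|\le\log^{13}n$, with the following property. For every order of $\V$, one of the families satisfies
$$|\mc L_i\cap\mc E_i|\ge\min\{t,|\mc E_i|\}\qquad\text{for all }i\,.$$
\end{lemma}
\begin{proof}
Let $\ell=\lceil\log n\rceil$, and fix an order with positions $\pi(i)$ in $\{1,\dots,n\}$. We give a description of $O(n/\ell)$ bits from which a suitable family can be computed. The algorithm tries all descriptions of that length.

Call $i$ \emph{rich} if $|\mc E_i|>\ell^4$, and \emph{poor} otherwise. Independently, put each player in $\mc X$ with probability $\ell^{-2}$, and each poor player in $\mc Y$ with probability $\ell^{-6}$. By Chernoff's bound, with probability $1-o(1)$ every rich $i$ has $|\mc X\cap\mc E_i|\ge t$. Define
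$$\beta(u)=\max\{\pi(y):\,y\in\mc Y,\ u\in\N_y\setminus\mc E_y\}\,,$$
with $\beta(u)=0$ if there is no such $y$. Then $\beta(u)<\pi(u)$. For poor $i$, the set $\mc K_i=\{u\in\N_i:\beta(u)<\pi(i)\}$ therefore contains $\mc E_i$.

Fix $u$, and list the poor players $i$ with $u\in\N_i\setminus\mc E_i$ by decreasing position. Those with $u\in\mc K_i$ are the ones listed before the first member of $\mc Y$. Their expected number is at most $\ell^6$. Hence the expectation of $\sum_{i\text{ poor}}|\mc K_i|$ is at most $n\ell^6+n\ell^4\le2n\ell^6$. By Markov's inequality, some outcome satisfies the condition on rich players as well as
$$|\mc X|\le4n/\ell^2\,,\qquad|\mc Y|\le4n/\ell^6\,,\qquad\sum_{i\text{ poor}}|\mc K_i|\le8n\ell^6\,.$$
The set $\mc Y'$ of poor players with $|\mc K_i|>\ell^{12}$ then has size at most $8n/\ell^6$.

The description lists $\mc X,\mc Y,\mc Y'$, the positions of their members, and the sets $\mc E_y$ for $y$ in $\mc Y\cup\mc Y'$. It has $O(n/\ell)$ bits and determines $\beta$. Let $\mc L_i$ consist of
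\begin{itemize}
\item the $t$ earliest members of $\N_i\cap\mc X$;
\item the $\ell^{12}$ members of $\N_i$ with the smallest values of $\beta$;
\item the set $\mc E_i$, if $i\in\mc Y'$.
\end{itemize}
In the first two items we take all members if there are fewer. For rich $i$, the first item gives $t$ members of $\mc E_i$. For poor $i$ outside $\mc Y'$, the second includes $\mc K_i\supseteq\mc E_i$. The third covers the remaining players.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dense}(i)]
If $t>\log n$, exhaustive search suffices. Otherwise, for each family of Lemma \ref{lemma:shortlist}, give player $i$ the list $\mc L_i$, capacity $t$, and cost $0$ if $|\mc P|\ge t_i$ and $1$ otherwise. Take $h=\lceil\log n\rceil$ and add idle nodes to reach $N=tn$. Every schedule yields an order for which \eqref{eq:order} is at most its cost. For an optimal order, the family provided by the lemma admits a schedule of that same cost. Apply Theorem \ref{th:schedule} with $c=13$, and then Lemma \ref{lemma:order}.
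\end{proof}

\subsection{Thresholds close to the degrees}

\begin{proof}[Proof of Theorem \ref{th:dense}(ii)]
Let $\mc U$ be the complement of an optimal sufficient control set. When a player of $\mc U$ switches, at most $d$ of her neighbors still play $0$. Hence $\mc U$ spans at most $dn$ edges. We will find a sparse set containing it.

Let $q=\log^{-0.15}n$ and $d_v=|\N_v\cap\mc U|$. Put each member of $\mc U$ in $\mc X$ independently with probability $q$, and let $\mc C_0$ be the set of players with no neighbor in $\mc X$. The expectation of $|\mc U\setminus\mc C_0|$ is at most $2qdn$, and that of $\sum_{v\in\mc C_0}d_v$ is $\sum_vd_v(1-q)^{d_v}\le n/q$. By Markov's inequality, some $\mc X$ satisfies
$$|\mc X|\le4qn\,,\qquad|\mc U\setminus\mc C_0|\le8qdn\,,\qquad\sum_{v\in\mc C_0}d_v\le4n/q\,.$$
Let $\mc C_1$ consist of the members of $\mc C_0$ with at most $q^{-2}$ neighbors in $\mc C_0$. By the last inequality, at most $4qn$ members of $\mc U$ have more than $q^{-2}$ neighbors in $\mc C_0$. Thus $\mc Y=\mc U\setminus\mc C_1$ has size at most $(8d+4)qn$. The set $\mc C=\mc C_1\cup\mc Y$ contains $\mc U$, is determined by $(\mc X,\mc Y)$, and spans at most $(q^{-2}+4q^{-1}+d)n$ edges.

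Enumerate the $2^{O(nq\log(1/q))}$ pairs of sets within these size bounds, keeping those for which $\mc C$ meets this bound on edges. For each one, consider the following game. Players outside $\mc C$ have no neighbors and gain $-1$. A player $i$ in $\mc C$ has neighbors $\N_i\cap\mc C$ and gain $|\mc P|+|\N_i\setminus\mc C|-t_i$. The sufficient control sets of this game are exactly those of the original game that contain $\V\setminus\mc C$. Theorem \ref{th:sparse} with $\eta=0.05$ solves it in time $2^{O(n/\log^{0.15}n)}$. The smallest set found is optimal, and the claimed time follows because $0.15>1/7$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that optimal targeting can be solved exactly in subexponential time for sparse super-modular games satisfying Assumption \ref{ass}, and for the two classes of threshold games in Theorem \ref{th:dense}. No bound on the duration of the cascade is needed, because the order of adoption can be certified with far fewer bits than it takes to write down.

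The problem remains open for dense networks with general thresholds. For the majority game, our bounds are subexponential only up to average degree about $\log^{1/2-\eta}n$. They do not cover the random graphs simulated in \cite{CDF}, and they do not answer the question in \cite{BS} of whether time $(2-\varepsilon)^n$ is possible for arbitrary thresholds. It would also be interesting to extend Theorem \ref{th:dense}(ii) to directed networks.

\end{document}
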